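\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\DiD}{\mathrm{DiD}}
\newcommand{\CiC}{\mathrm{CiC}}
\newcommand{\LOU}{\mathrm{LOU}}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{\textbf{Beyond Close Comparison Groups: Four Comparison Groups Can Certify a Panel Data Identification Strategy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
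In this paper, we ask when a placebo test on untreated groups can establish that a panel data identification strategy is correct for the treated group. Change-in-changes, lagged outcome unconfoundedness, and the distributional form of difference-in-differences all imply the same pair of inequalities: absent treatment, total variation distances between mixtures of groups do not grow, and do not shrink faster than individual mobility predicts. Assuming these inequalities and common support, we show that any of the three strategies that fits four generic comparison groups recovers the $\ATT$, however unlike those groups the treated group is. Three comparison groups are not enough. With five generic comparison groups and smooth densities, the bias of a strategy that fits imperfectly is at most a constant times the product of its placebo error and the size of the gap between the treated group and a comparison group. Selecting the best-fitting strategy is then uniformly $\sqrt n$-consistent whenever one of the three holds. Robustness to the choice among these strategies therefore requires neither close comparison groups nor time homogeneity.
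\end{abstract}

\section{Introduction}

A researcher with panel data and untreated comparison groups must still decide how to account for the ways in which the groups differed before treatment. Difference-in-differences (DiD), change-in-changes (CiC), and lagged outcome unconfoundedness (LOU) do this differently, and the research design rarely says which is right. \citet{cdst} observe that the decision can be avoided when some comparison group is \textit{close}, meaning that it has exactly the treated group's pre-treatment outcome distribution. All three strategies then give the same answer. They obtain related results under time homogeneity, when outcomes in the comparison groups are stable over time. As they emphasize, the cost is that an application may have no close comparison group.

The usual alternative is a placebo test: apply a strategy to groups that were not treated, and check that it finds no effect. Such a test can refute a strategy. It is not usually thought able to establish one, because it makes no use of the treated group. If the treated group is unlike every comparison group and every mixture of them, it would seem that no finite number of comparison groups can vouch for it.

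In the current paper, we show that four can. We do not assume that any particular strategy holds. We assume that untreated differences between groups persist no more than fully, as they do under DiD and CiC, and no less than they do under LOU. Differences are measured by the total variation distance between mixtures of groups. We call this assumption \textit{bracketing}. It is implied by each of the three strategies, it does not depend on the scale of the outcome, and it imposes no model for how outcomes evolve.

We provide three main results. First, under bracketing, a strategy that reproduces the post-treatment outcome distributions of four generic comparison groups also reproduces the counterfactual distribution of the treated group (Theorem~\ref{thm:main}). The treated group's pre-treatment distribution is unrestricted apart from its support. We characterize the comparison groups that can certify the $\ATT$ in this way and show that four is the smallest number that works generically. Second, the result is stable. Under smoothness conditions, bias is bounded by a constant times the product of the placebo error and the size of the gap between the treated group and a comparison group (Theorem~\ref{thm:product}). A close comparison group makes the second factor zero, and a successful placebo test makes the first factor zero. Third, choosing the strategy with the smallest estimated placebo error gives an estimator whose error is, uniformly, of order $n^{-1/2}$ plus the smallest population placebo error (Theorem~\ref{thm:est}).

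Two limits should be stated at the outset. Bracketing concerns the treated group's counterfactual, so it remains an assumption that cannot be verified. Also, by DiD we mean parallel trends for distributions, which is the version that does not depend on functional form \citep{rs}. Two-way fixed effects models with stationary errors are covered as special cases of CiC. Parallel trends in means alone is not covered, and Remark~\ref{rem:means} explains why it cannot be.

\subsubsection*{Related Work}

The closest paper is \citet{cdst}, from which we take the setting and the goal of robustness across strategies. Other work with microdata on several comparison groups requires the treated group, or its trend, to be a weighted combination of them \citep{shi,gunsilius,liu}, or requires either that condition or parallel trends \citep{sxz}. We need no such representation. \citet{ishimaru} dispenses with parallel trends by restricting serial dependence in a latent variable model. \citet{braun} identify a deterministic counterfactual map by requiring it to transport several distributions at once. We do not assume that a common map, deterministic or random, exists.

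Using additional comparison groups as a check goes back at least to \citet{rosenbaum}, and \citet{ai} derive the resulting tests for CiC. \citet{gm} stress that such comparisons alone cannot reveal a bias common to all of them. Sensitivity analyses fill this gap by assuming a bound on the bias, often in terms of placebo errors or another observed benchmark \citep{mp,fr,rr,leavitt}. We derive a bound of that form from a sign restriction. The restriction itself is inspired by the bracketing of DiD and lagged outcome estimands \citep{ap,dl,ps}; see also \citet{ye}. Those papers order means and obtain intervals or decision rules. We order distances and obtain point identification.

Finally, our exact result has mathematical ancestors in the rigidity of $L^1$. A linear contraction of $L^1$ that fixes a few functions must fix many others \citep{douglas,wulbert,bl}, and isometries of subspaces extend to much larger spaces \citep{hardin}. The first-order argument behind Theorem~\ref{thm:main} is in that tradition, though we have only a norm inequality on a finite-dimensional space and it may run in either direction. We also use the classical representation of smooth even functions as cosine transforms \citep[Section 3.5]{schneider}. To our knowledge, the application to placebo tests, the threshold of four groups, and the product bound are new.

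\section{Setup}

\subsection{Notation and Assumptions}

There are two periods, and each unit belongs to a group $G\in\{0,1,\ldots,K\}$, where $K\ge2$. Group 1 is treated in the second period. The remaining $K$ groups are comparison groups, and we call group 0 the \textit{base group}. Let $X$ be the first-period outcome, $Y(0)$ and $Y(1)$ the second-period potential outcomes, and $Y$ the observed second-period outcome. Let $F_g$ and $H_g$ be the distributions of $X$ and $Y(0)$ given $G=g$. We use the same symbol for a measure and its cdf.

\begin{assumption}[Sampling and Treatment]\label{ass:sampling}
The data $\{X_i,Y_i,G_i\}_{i=1}^n$ are i.i.d., every group has positive probability, $X$ is unaffected by the treatment, and $Y=Y(1)$ if $G=1$ and $Y=Y(0)$ otherwise.
\end{assumption}

\begin{assumption}[Common Support]\label{ass:support}
Outcomes lie in $[0,1]$. Each $F_g$ and $H_g$ has a density, denoted $f_g$ and $h_g$, that is positive almost everywhere on $[0,1]$.
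\end{assumption}

Our target parameter is
\[
\ATT=\E[Y(1)-Y(0)\mid G=1]=\E[Y\mid G=1]-\int y\,dH_1(y).
\]
Only $H_1$ is unobserved. Theorem~\ref{thm:main} recovers all of $H_1$, so it also applies to unbounded outcomes after an increasing transformation to the unit interval.

\subsection{Three Leading Identification Strategies}

An \textit{identification strategy} is a family $P=(P_0,\ldots,P_K)$ of predictions of $(H_0,\ldots,H_K)$, computed from the distribution of the observed data, with $P_0=H_0$. Each $P_g$ is a signed measure on $[0,1]$ with total mass one and density $p_g$. The strategy \textit{holds} if $P_g=H_g$ for every $g$. Its estimand and its \textit{placebo error} are
\[
\tau_P=\E[Y\mid G=1]-\int y\,dP_1(y),\qquad
\delta_P=\max_{g\ge2}\,\sup_y|P_g(y)-H_g(y)|.
\]
Both are identified. The strategy \textit{passes the placebo test} if $\delta_P=0$.

\medskip
\noindent\textit{\bfseries Identification Strategy 1: Difference-in-Differences}
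\[
P^{\DiD}_g=F_g+H_0-F_0.
\]
The estimand $\tau_{\DiD}$ is the usual difference of mean changes between groups 1 and 0.

\medskip
\noindent\textit{\bfseries Identification Strategy 2: Change-in-Changes}
\[
P^{\CiC}_g(y)=F_g\big(F_0^{-1}(H_0(y))\big).
\]
This is the counterfactual of \citet{ai}.

\medskip
\noindent\textit{\bfseries Identification Strategy 3: Lagged Outcome Unconfoundedness}
\[
P^{\LOU}_g(y)=\int \Pr(Y\le y\mid X=x,G=0)\,dF_g(x).
\]
This strategy holds when $Y(0)$ is independent of $G$ given $X$.

\subsection{Overview of Identification Strategy}

Let $\|\cdot\|$ be the total variation norm of a signed measure, that is, the $L^1$ norm of its density. For a family $M=(M_0,\ldots,M_K)$ and $a\in\R^K$, define
\[
D_M(a)=\Big\|\sum_{g=1}^K a_g(M_g-M_0)\Big\|.
\]
Up to scale, these numbers are the distances between pairs of mixtures of groups. We say that $P$ \textit{overstates} distances if $D_P(a)\ge D_H(a)$ for all $a$, that it \textit{understates} them if $D_P(a)\le D_H(a)$ for all $a$, and that it is \textit{one-sided} in either case.

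\begin{assumption}[Bracketing]\label{ass:bracket}
For all $a\in\R^K$,
\[
D_{\LOU}(a)\le D_H(a)\le D_F(a).
\]
\end{assumption}

The upper inequality says that, absent treatment, no two mixtures of groups would have moved further apart. It is a quantitative version of the idea that close groups stay close. The lower inequality says that they would have converged no faster than if every unit moved according to the base group's transition probabilities.

\begin{proposition}\label{prop:bracket}
Suppose that Assumptions~\ref{ass:sampling} and \ref{ass:support} hold. If any of DiD, CiC, or LOU holds, then so does Assumption~\ref{ass:bracket}. Under Assumption~\ref{ass:bracket}, DiD and CiC overstate distances and LOU understates them.
\end{proposition}

All proofs are in Appendix~\ref{app}. Bracketing also allows all three strategies to fail.

\begin{example}[Latent heterogeneity]
Let $X=m_1(\xi+e_1)$ and $Y(0)=m_2(\rho\xi+e_2)$, where $m_1,m_2$ are increasing diffeomorphisms from $\R$ to $(0,1)$. The errors $e_t\sim N(0,\sigma_t^2)$ are independent of each other and of $(\xi,G)$, and $\sigma_2^2\ge\rho^2\sigma_1^2>0$. Let $\xi$ be normal in the base group and arbitrary in the others. In every group, the distribution of $\rho\xi+e_2$ is obtained from that of $\xi+e_1$ by the same rescaling and the same added noise. Such operations cannot increase total variation, which gives the upper inequality. On the scale $m_2^{-1}$, LOU predicts a constant plus $\lambda\rho\xi$ plus normal noise of variance at least $\sigma_2^2$, for some $\lambda\in(0,1)$. This is obtained from $\rho\xi+e_2$ in the same way, which gives the lower inequality.
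\end{example}

\section{Robust Identification with Placebo Tests}

Define the true and predicted gaps from the base group,
\[
\gamma_g=h_g-h_0,\qquad \pi_g=p_g-h_0,
\]
and collect those of the comparison groups in $\gamma=(\gamma_2,\ldots,\gamma_K)$ and $\pi=(\pi_2,\ldots,\pi_K)$. The vector $\gamma(y)\in\R^{K-1}$ records which comparison groups are over- or under-represented at outcome $y$. We call the comparison groups \textit{separating} if $\gamma(y)$ and $\gamma(y')$ are linearly independent for all distinct $y,y'$ in some set of full Lebesgue measure. In words, no two outcome values display the same pattern up to scale. This condition involves only observed distributions, and it does not involve the treated group.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:sampling} and \ref{ass:support} hold and that the comparison groups are separating. If a one-sided strategy $P$ passes the placebo test, then
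\[
P_1=H_1\qquad\text{and}\qquad \tau_P=\ATT.
\]
In particular, under Assumption~\ref{ass:bracket}, each of DiD, CiC, and LOU holds if and only if it passes the placebo test.
\end{theorem}

To see the idea, take two mixtures of comparison groups whose densities differ by $b\cdot\gamma$. A strategy that passes the placebo test gets the distance between them right. Now perturb this difference by a small multiple $t$ of the treated group's gap. For almost every $b$, the error in the predicted distance is
\[
D_P(t,b)-D_H(t,b)=t\int\sign\big(b\cdot\gamma(y)\big)\big(p_1(y)-h_1(y)\big)\,dy+o(t).
\]
Treated units can be added to either mixture, so $t$ can have either sign. A one-sided error must therefore have no first-order term, and the strategy gets the treated group's probability of the region $\{b\cdot\gamma>0\}$ right. Finitely many groups generate a continuum of such regions. When the groups are separating, these regions determine $H_1$.

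\begin{corollary}\label{cor:union}
Suppose that Assumptions~\ref{ass:sampling} and \ref{ass:support} hold, that the comparison groups are separating, and that at least one of DiD, CiC, and LOU holds. Then at least one of them passes the placebo test, and every one that passes recovers the $\ATT$.
\end{corollary}

Corollary~\ref{cor:union} is the counterpart of Theorem 1 of \citet{cdst} without a close comparison group. The researcher need not know which strategy holds, because those that survive the test cannot disagree.

\begin{remark}[Close comparison groups and time homogeneity]
If $F_1=F_g$, the upper inequality in Assumption~\ref{ass:bracket} gives $H_1=H_g$ directly. If instead the comparison groups are separating and $H_g=F_g$ for all of them, then DiD passes the placebo test and Theorem~\ref{thm:main} gives $H_1=F_1$. So the upper inequality alone justifies both the comparison of levels and the before-after comparison.
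\end{remark}

\begin{remark}[Means are not enough]\label{rem:means}
The following example adapts the proof of Proposition 3 of \citet{cdst}. Suppose that $F_1$ is not a linear combination of the other $F_g$. Choose a smooth $\zeta$, compactly supported in $(0,1)$, with $\int\zeta\,dF_g=0$ for $g\ne1$ and $\int\zeta\,dF_1\ne0$. Let $Y(0)=X+\varepsilon\zeta(X)$ with $\varepsilon\neq0$ small. Then CiC holds, no comparison group's mean changes, and $\tau_{\DiD}\ne\ATT$. The observed data are also compatible with parallel trends in means. Thus no finite number of comparison groups allows the placebo test, or the DiD hypothesis in Corollary~\ref{cor:union}, to be weakened to means.
\end{remark}

\begin{remark}[The role of total variation]
The result depends on the metric. With the $L^2$ distance between densities, deleting the part of the treated group's gap that is orthogonal to $\gamma_2,\ldots,\gamma_K$ weakly reduces every distance. The upper inequality could then not rule out such a deletion.
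\end{remark}

\subsection{How many comparison groups are needed?}

Let $|z\wedge z'|$ be the area of the parallelogram spanned by $z$ and $z'$, and let $v(y)=\big(y^j-\frac1{j+1}\big)_{j=1}^4$.

\begin{proposition}\label{prop:four}
\begin{enumerate}
\item[(i)] Suppose that four comparison groups have densities $h_g(y)\propto e^{\theta_g S(y)}w(y)$, with distinct $\theta_g$, injective $S$, and positive $w$. Then the comparison groups are separating.
\item[(ii)] Start from any positive $C^2$ comparison densities on $[0,1]$, and perturb $h_2,\ldots,h_K$ so that $\gamma$ becomes $\gamma_M=\gamma+Mv$, where $M$ is a small $(K-1)\times4$ matrix. If $K\ge4$, the perturbed groups are separating for almost every $M$. If $K\ge5$, then for almost every $M$ there is also a $c>0$ with $|\gamma_M(y)\wedge\gamma_M(y')|\ge c|y-y'|$ for all $y,y'$.
\end{enumerate}
\end{proposition}

For instance, four normal distributions with a common variance and distinct means are always separating. The next result gives the exact condition for certifying the $\ATT$ of every treated group. Let $\mathcal Q$ be the set of bounded Borel functions $q:\R^{K-1}\to\R$ with $q(\lambda z)=\sign(\lambda)q(z)$ for all $\lambda\in\R$, and consider the condition
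\begin{equation}\label{eq:decode}
y=c+q(\gamma(y))\ \text{ for almost every $y$, for some $c\in\R$ and $q\in\mathcal Q$.}
\end{equation}

\begin{proposition}\label{prop:iff}
Suppose that Assumptions~\ref{ass:sampling} and \ref{ass:support} hold and that $\gamma\ne0$ almost everywhere.
\begin{enumerate}
\item[(i)] If \eqref{eq:decode} holds, every one-sided strategy that passes the placebo test recovers the $\ATT$.
\item[(ii)] If \eqref{eq:decode} fails, there are two data generating processes with the given $(H_g)_{g\ne1}$ that satisfy Assumptions~\ref{ass:sampling}--\ref{ass:bracket}, generate the same observed data, and have different $\ATT$s. In both, DiD and CiC pass the placebo test.
\item[(iii)] Condition \eqref{eq:decode} fails if $K=2$. It also fails if $K=3$ and $\gamma$ is $C^1$ and nowhere zero on $[0,1]$.
\end{enumerate}
\end{proposition}

For smooth densities, the proviso in part (iii) excludes only the case where all three meet at a common point. The generic threshold is therefore exactly four.

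\section{Multiply Robust Identification}

No strategy is likely to fit the comparison groups exactly. This section bounds the bias of one that fits approximately. Let $r=K+2$, and let $\|\cdot\|_{C^j}$ be the largest supremum norm of a function and its first $j$ derivatives on $[0,1]$. Fix $B\ge1$.

\begin{assumption}[Smooth Separation]\label{ass:smooth}
$\|\gamma\|_{C^r}\le B$, and $|\gamma(y)\wedge\gamma(y')|\ge|y-y'|/B$ for all $y,y'\in[0,1]$.
\end{assumption}

By Proposition~\ref{prop:four}, this holds for some $B$ for five or more generic smooth comparison groups. A researcher with many groups can apply the results to any five that satisfy it, in which case $r=7$.

\begin{theorem}\label{thm:product}
Suppose that Assumptions~\ref{ass:sampling}, \ref{ass:support}, and \ref{ass:smooth} hold. There is a constant $C$, depending only on $B$ and $K$, such that the following hold for every strategy $P$ with $\|\pi\|_{C^1}\le B$, whenever the norms shown are finite.
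\begin{enumerate}
\item[(i)] If $P$ overstates distances, then $|\tau_P-\ATT|\le C\,\|\pi_1\|_{C^r}\,\delta_P$.
\item[(ii)] If $P$ understates distances, then $|\tau_P-\ATT|\le C\big(\|\pi_1\|_{C^r}+\|\gamma_1\|_{C^r}\big)\delta_P$.
\item[(iii)] If $P$ understates distances, then $|\tau_P-\ATT|\le C\big(\|\pi_1\|_{C^r}+\sup|\gamma_1|\big)\delta_P^{1/2}$.
\end{enumerate}
\end{theorem}

Under bracketing, part (i) applies to DiD and CiC. Both factors in that bound are identified, and no smoothness is required of the counterfactual. Parts (ii) and (iii) apply to LOU, with a smooth and a merely bounded counterfactual gap, respectively.

The theorem shows that there are two routes to an unbiased comparison. If the base group is close, then $\pi_1=0$ for all three strategies, bracketing gives $\gamma_1=0$, and the bias vanishes however badly the strategy fits. If the strategy fits, the bias vanishes however far away the treated group is. When both hold approximately, the bias is of second order. The next result shows that no other estimand can improve on the linear dependence on the placebo error.

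\begin{proposition}\label{prop:lower}
Fix $F_0,\ldots,F_K$ with positive densities, and let $d=\min\{D_F(a):a_1=1\}$. For every $\eta\in(0,1)$, there are two data generating processes with these $F_g$ that satisfy Assumptions~\ref{ass:sampling}--\ref{ass:bracket}, generate the same observed data, have $\delta_{\DiD}\le\eta$, and have $\ATT$s that differ by $\eta d/6$. In both, $\gamma_g=(1-\eta)(f_g-f_0)$ for $g\ge2$.
\end{proposition}

\section{Estimation and Inference}

We estimate each strategy's placebo error and use the strategy for which it is smallest. Let $\widehat F_g$ and, for $g\ne1$, $\widehat H_g$ be empirical cdfs, and let $\widehat F_0^{-1}(u)=\inf\{x\in[0,1]:\widehat F_0(x)\ge u\}$. Divide $[0,1]$ into $J=\lceil\sqrt n\rceil$ equal bins $I_j$. Let $\widehat H_0(\cdot\mid I_j)$ be the empirical cdf of $Y$ among base group units with $X\in I_j$, set to zero if there are none. Define
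\[
\widehat P_g^{\DiD}=\widehat F_g+\widehat H_0-\widehat F_0,\qquad
\widehat P_g^{\CiC}=\widehat F_g\circ\widehat F_0^{-1}\circ\widehat H_0,\qquad
\widehat P_g^{\LOU}=\sum_{j=1}^J\widehat F_g(I_j)\,\widehat H_0(\cdot\mid I_j).
\]
With $\bar Y_1$ the sample mean of $Y$ in group 1, let
\[
\widehat\tau_P=\bar Y_1-\int_0^1\big(1-\widehat P_1(y)\big)\,dy,\qquad
\widehat\delta_P=\max_{g\ge2}\,\sup_y|\widehat P_g(y)-\widehat H_g(y)|.
\]
Let $\delta_*$ and $\widehat\delta_*$ be the minima of $\delta_P$ and $\widehat\delta_P$ over the three strategies. Our estimator $\widehat\ATT$ is $\widehat\tau_P$ for a strategy that attains $\widehat\delta_*$.

\begin{assumption}[Regularity Conditions]\label{ass:reg}
For every $g\in\{0,\ldots,K\}$, $\Pr(G=g)\ge1/B$, the densities $f_g$ and $h_g$ are at least $1/B$, and $f_g$, $h_g$, and $p_g^{\LOU}$ have $C^r$ norms at most $B$.
\end{assumption}

\begin{theorem}\label{thm:est}
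Uniformly over data generating processes that satisfy Assumptions~\ref{ass:sampling}--\ref{ass:reg} for given $B$ and $K$,
\[
\widehat\ATT-\ATT=O_p\big(n^{-1/2}+\delta_*\big).
\]
Moreover, for every $\alpha\in(0,1)$ there is a constant $c_\alpha$, depending only on $\alpha$, $B$, and $K$, such that the interval $\widehat\ATT\pm c_\alpha(n^{-1/2}+\widehat\delta_*)$ has uniform asymptotic coverage at least $1-\alpha$. Its length is $O_p(n^{-1/2}+\delta_*)$.
\end{theorem}

If any of the three strategies holds, then $\delta_*=0$ and the rate is $n^{-1/2}$. The theorem does not require the strategies to be distinguishable. A wrong strategy can be selected only if its placebo error is small, and Theorem~\ref{thm:product} then implies that its bias is small too. For a fixed process in which exactly one strategy passes the test, that strategy is selected with probability approaching one, so its usual pointwise inference applies. We have not tried to obtain a small value of $c_\alpha$, and the interval should be read as establishing the attainable rate.

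\section{Extensions}

\subsection{Approximate Bracketing}

Small violations of one-sidedness have proportionately small consequences.

\begin{proposition}\label{prop:slack}
In Theorem~\ref{thm:product}(i), suppose only that $D_H(a)\le D_P(a)+\kappa|a|$ for all $a$, where $\kappa\ge0$. In Theorem~\ref{thm:product}(ii), suppose only that $D_P(a)\le D_H(a)+\kappa|a|$ for all $a$. In either case, if the original bound is written as $C\omega\delta_P$, then
\[
|\tau_P-\ATT|\le C\big(\omega\delta_P+(1+\omega)\kappa\big).
\]
\end{proposition}

\subsection{Other Strategies and More Periods}

Theorems~\ref{thm:main} and \ref{thm:product} apply to any one-sided strategy. For example, for an increasing diffeomorphism $T$ of $[0,1]$, let
\[
P_g=H_0+(F_g-F_0)\circ T^{-1}.
\]
This is DiD when $T$ is the identity and CiC when $T=H_0^{-1}\circ F_0$. Every such strategy has $D_P=D_F$, so it overstates distances under the upper inequality in Assumption~\ref{ass:bracket}. A researcher may therefore search over $T$, and, with separating groups, any $T$ that passes the placebo test gives the $\ATT$. These strategies need only repeated cross sections. With more periods or several treated groups, our results apply to each treated group and post-treatment period for which the assumptions hold, using not-yet-treated groups as comparison groups.

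\section{Conclusion}

Close comparison groups make the choice of identification strategy irrelevant because they leave nothing to adjust for. This paper has shown that comparison groups that differ from each other provide a second route to the same robustness. Under inequalities shared by DiD for distributions, CiC, and LOU, a strategy that works for four generic comparison groups works for any treated group with the same support. The two routes combine in a bound on the bias that is a product of two errors. The main requirements are microdata and enough variation among the comparison groups. Computing sharp constants for a given design is a natural next step.

{\small
\begin{thebibliography}{99}
\bibitem[Angrist and Pischke(2009)]{ap} Angrist, J. and J.-S. Pischke (2009). \textit{Mostly Harmless Econometrics}. Princeton University Press.
\bibitem[Athey and Imbens(2006)]{ai} Athey, S. and G. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \textit{Econometrica} 74, 431--497.
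\bibitem[Berens and Lorentz(1974)]{bl} Berens, H. and G. G. Lorentz (1974). Sequences of contractions of $L^1$-spaces. \textit{Journal of Functional Analysis} 15, 155--165.
\bibitem[Braun et al.(2026)]{braun} Braun, M., A. Daoud, and J. M. Pe\~na (2026). Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948.
\bibitem[Callaway et al.(2025)]{cdst} Callaway, B., D. Dyal, P. H. C. Sant'Anna, and E. S. Tsyawo (2025). Beyond parallel trends: An identification-strategy-robust approach to causal inference with panel data. arXiv:2511.21977.
\bibitem[Ding and Li(2019)]{dl} Ding, P. and F. Li (2019). A bracketing relationship between difference-in-differences and lagged-dependent-variable adjustment. \textit{Political Analysis} 27, 605--615.
\bibitem[Douglas(1965)]{douglas} Douglas, R. G. (1965). Contractive projections on an $L_1$ space. \textit{Pacific Journal of Mathematics} 15, 443--462.
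\bibitem[Ferguson and Ross(2021)]{fr} Ferguson, B. and B. Ross (2021). Assessing the sensitivity of synthetic control treatment effect estimates to misspecification error. arXiv:2012.15367.
\bibitem[Garc\'ia Meixide and R\'ios Insua(2026)]{gm} Garc\'ia Meixide, C. and D. R\'ios Insua (2026). Identification multiplicity across study designs. arXiv:2611.29908.
\bibitem[Gunsilius(2023)]{gunsilius} Gunsilius, F. (2023). Distributional synthetic controls. \textit{Econometrica} 91, 1105--1117.
\bibitem[Hardin(1981)]{hardin} Hardin, C. D. (1981). Isometries on subspaces of $L^p$. \textit{Indiana University Mathematics Journal} 30, 449--465.
\bibitem[Ishimaru(2026)]{ishimaru} Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.
\bibitem[Leavitt(2026)]{leavitt} Leavitt, T. (2026). Beyond pretrends: A discordance-based sensitivity analysis for difference-in-differences. arXiv:2609.19081.
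\bibitem[Liu(2025)]{liu} Liu, Y. (2025). Synthetic parallel trends. arXiv:2511.05870.
\bibitem[Manski and Pepper(2018)]{mp} Manski, C. and J. Pepper (2018). How do right-to-carry laws affect crime rates? Coping with ambiguity using bounded-variation assumptions. \textit{Review of Economics and Statistics} 100, 232--244.
\bibitem[Park and Sasaki(2026)]{ps} Park, Y. and Y. Sasaki (2026). Choosing a headline estimand from matching, DID, and hybrid designs: A minimax-regret approach. arXiv:2606.20435.
\bibitem[Rambachan and Roth(2023)]{rr} Rambachan, A. and J. Roth (2023). A more credible approach to parallel trends. \textit{Review of Economic Studies} 90, 2555--2591.
\bibitem[Rosenbaum(1987)]{rosenbaum} Rosenbaum, P. (1987). The role of a second control group in an observational study. \textit{Statistical Science} 2, 292--306.
\bibitem[Roth and Sant'Anna(2023)]{rs} Roth, J. and P. H. C. Sant'Anna (2023). When is parallel trends sensitive to functional form? \textit{Econometrica} 91, 737--747.
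\bibitem[Schneider(2014)]{schneider} Schneider, R. (2014). \textit{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.
\bibitem[Shi et al.(2022)]{shi} Shi, C., D. Sridhar, V. Misra, and D. Blei (2022). On the assumptions of synthetic control methods. \textit{Proceedings of AISTATS}.
\bibitem[Sun et al.(2025)]{sxz} Sun, Y., H. Xie, and Y. Zhang (2025). Difference-in-differences meets synthetic control: Doubly robust identification and estimation. arXiv:2503.11375.
\bibitem[Wulbert(1968)]{wulbert} Wulbert, D. E. (1968). Convergence of operators and Korovkin's theorem. \textit{Journal of Approximation Theory} 1, 381--390.
\bibitem[Ye et al.(2024)]{ye} Ye, T., L. Keele, R. Hasegawa, and D. Small (2024). A negative correlation strategy for bracketing in difference-in-differences. \textit{Journal of the American Statistical Association} 119, 2256--2268.
\end{thebibliography}
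}

\appendix
\section{Proofs}\label{app}

Throughout, $|\cdot|$ is the Euclidean norm, and integrals with no variable shown are over $y\in[0,1]$. The constant $C$ depends only on $B$ and $K$ and may change from line to line. We write
\[
e=\pi_1-\gamma_1=p_1-h_1,
\]
so that $\int e=0$ and $\tau_P-\ATT=-\int y\,e(y)\,dy$.

\subsection{A Rigidity Inequality}

Call $\Phi:\R^K\to\R$ \textit{admissible} if $\Phi(\lambda w)=|\lambda|\Phi(w)$ for all $\lambda\in\R$ and $\Phi$ is $C^r$ away from the origin. Let $\|\Phi\|_*$ be its $C^r$ norm on $\{1/2\le|w|\le2\}$. The Euclidean norm is admissible. Our first lemma says that, under a one-sided inequality, it controls every other admissible function.

\begin{lemma}\label{lem:rigid}
Let $V,W:[0,1]\to\R^K$ be integrable and let $\kappa\ge0$. Suppose that $\int|u\cdot W|\le\int|u\cdot V|+\kappa$ for every unit vector $u$. Let $\Lambda=\int|V|-\int|W|$ and $\Lambda_+=\max(\Lambda,0)$. Then $\Lambda\ge-C\kappa$ and, for every admissible $\Phi$,
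\[
\Big|\int\Phi(V)-\int\Phi(W)\Big|\le C\|\Phi\|_*(\Lambda_++\kappa).
\]
\end{lemma}

\begin{proof}
Fix a smooth $\psi$, compactly supported in $(1/2,2)$, with $\int_0^\infty\psi(t)\,dt/t=1$. Let $A(w)=\Phi(w)\psi(|w|)$. By homogeneity, $\Phi(w)=\int_0^\infty A(tw)t^{-2}\,dt$. The function $A$ is even, compactly supported, and $C^{K+2}$, and $A(0)=0$. Fourier inversion therefore gives
\[
A(w)=\int_{\R^K}\widehat A(x)\big(\cos(x\cdot w)-1\big)\,dx,\qquad
|\widehat A(x)|\le C\|\Phi\|_*(1+|x|)^{-K-2}.
\]
By scaling, $\int_0^\infty(1-\cos(ts))t^{-2}\,dt=c_1|s|$ for a constant $c_1>0$. Since $|x||\widehat A(x)|$ is integrable, Fubini's theorem gives $\Phi(w)=-c_1\int\widehat A(x)|x\cdot w|\,dx$. Let $\sigma$ be the uniform distribution on the unit sphere. In polar coordinates,
\[
\Phi(w)=\int|u\cdot w|\,m(u)\,d\sigma(u),\qquad
|m(u)|\le C\int_0^\infty|\widehat A(tu)|\,t^K\,dt\le C\|\Phi\|_*.
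\]
Now let $L(u)=\int|u\cdot V|-\int|u\cdot W|$. Rotation invariance gives $\int L\,d\sigma=c_2\Lambda$, where $c_2>0$ depends only on $K$. Because $L\ge-\kappa$, we have $\Lambda\ge-\kappa/c_2$ and $|L|\le L+2\kappa$. Hence
\[
\Big|\int\Phi(V)-\int\Phi(W)\Big|=\Big|\int Lm\,d\sigma\Big|\le C\|\Phi\|_*(c_2\Lambda+2\kappa).\qedhere
\]
\end{proof}

Fix a smooth even $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. For $q\in\mathcal Q$ that is $C^r$ away from the origin, and $(t,z)\in\R\times\R^{K-1}$, define
\[
\Phi_q(t,z)=t\,q(z)\,\chi(t/|z|)\ \text{ for }z\ne0,\qquad\Phi_q(t,0)=0.
\]
This function is admissible, because $q$ is odd and $\Phi_q$ vanishes near every point $(t,0)$ with $t\ne0$.

\subsection{Placebo Test Proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:bracket}}]
We have $D_{\DiD}=D_F$ because $P^{\DiD}_g-P^{\DiD}_0=F_g-F_0$. We have $D_{\CiC}=D_F$ because each $P_g^{\CiC}$ is the image of $F_g$ under the same homeomorphism $H_0^{-1}\circ F_0$. We have $D_{\LOU}\le D_F$ because a Markov kernel cannot increase total variation. If a strategy $P$ holds, then $D_H=D_P$. Both claims follow.
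\end{proof}

\begin{lemma}\label{lem:exact}
Suppose that $\gamma\ne0$ almost everywhere, $P$ is one-sided, and $\delta_P=0$. Then $\int q(\gamma)e=0$ for every $q\in\mathcal Q$.
\end{lemma}

\begin{proof}
Since $\delta_P=0$, we have $\pi=\gamma$ almost everywhere. For $s>0$, let $V_s=(s\pi_1,\gamma)$ and $W_s=(s\gamma_1,\gamma)$. One-sidedness means that Lemma~\ref{lem:rigid} applies with $\kappa=0$ to this pair, in one order or the other. If $q$ is smooth away from the origin, it gives
\[
\Big|\int\frac{\Phi_q(V_s)-\Phi_q(W_s)}{s}\Big|\le C\|\Phi_q\|_*\Big|\int\frac{|V_s|-|W_s|}{s}\Big|.
\]
Let $s\downarrow0$. The integrand on the right is dominated by $|e|$ and tends to zero wherever $\gamma\ne0$. The integrand on the left is dominated by $(|\pi_1|+|\gamma_1|)\sup|q|$ and tends to $q(\gamma)e$. So $\int q(\gamma)e=0$.

Let $\mu$ be the image of the signed measure $e(y)\,dy$ under $\gamma/|\gamma|$. We have shown that $\mu$ integrates every smooth odd function on the sphere to zero. Thus $\mu$ is invariant under $z\mapsto-z$, and it integrates every bounded Borel odd function to zero.
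\end{proof}

For $z\ne0$, let $\varsigma(z)$ be the sign of the first nonzero coordinate of $z$, and let $\ell(z)=\varsigma(z)z/|z|$. Then $\ell(z)=\ell(z')$ exactly when $z$ and $z'$ are collinear.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:union}}]
Separation implies that $\gamma\ne0$ and $\ell\circ\gamma$ is injective on a Borel set $E$ of full measure. By the Lusin--Souslin theorem, an injective Borel map on a Borel set has a Borel image and a Borel inverse. Given a bounded Borel function $\varphi$, define
\[
q(z)=\varsigma(z)\,\varsigma(\gamma(y))\,\varphi(y)\quad\text{if $z\neq0$ and $\ell(z)=\ell(\gamma(y))$ for some $y\in E$,}
\]
and $q(z)=0$ otherwise. Then $q\in\mathcal Q$ and $q(\gamma)=\varphi$ on $E$. Lemma~\ref{lem:exact} gives $\int\varphi e=0$. Since $\varphi$ is arbitrary, $P_1=H_1$. The last sentence of the theorem follows from Proposition~\ref{prop:bracket}. So does the corollary, because a strategy that holds passes the placebo test.
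\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:four}}]
\underline{\textit{(i) Exponential families.}} Let $\mathcal V$ be the span of the four densities. A nontrivial combination of four distinct real exponentials has at most three zeros. Hence evaluations at any four distinct points are linearly independent functionals on $\mathcal V$.

Suppose that $\alpha\gamma(y)+\alpha'\gamma(y')=0$ with $y\ne y'$ and $(\alpha,\alpha')\ne0$. The functional $h\mapsto\alpha h(y)+\alpha'h(y')$ then takes a common value $\lambda$ on the four densities, so it equals $\lambda\int h$ on $\mathcal V$. By independence, $\lambda\ne0$. Dividing by $\lambda$ represents the integral on $\mathcal V$ as a combination of at most two evaluations. Independence also shows that there is at most one such representation. Every dependent pair contains one of its nodes, and removing these nodes leaves the required set of full measure.

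\medskip\noindent
\underline{\textit{(ii) Generic groups.}} For a function $w$, let $w[y,y']=\int_0^1\dot w(y+t(y'-y))\,dt$, where a dot denotes the derivative. We first check that $v(y)$ and $v[y,y']$ are linearly independent. If $\alpha v(y)+\alpha'v[y,y']=0$, then $\alpha Q(y)+\alpha'Q[y,y']=\alpha\int Q$ for all polynomials $Q$ of degree at most four. Taking $Q(x)=(x-y)^2(x-y')^2$ gives $\alpha=0$, and then $Q(x)=x$ gives $\alpha'=0$. By compactness, independence persists on an open interval containing $[0,1]$, to which we extend $\gamma$ as a $C^2$ function.

Consider the $C^1$ map
\[
\Psi(M,y,y',\theta)=\cos\theta\;\gamma_M(y)+\sin\theta\;\gamma_M[y,y']\in\R^{K-1}.
\]
Its derivative in $M$ is onto, so its zero set is a $C^1$ manifold of codimension $K-1$. If $K\ge5$, this manifold has lower dimension than the space of matrices, and its projection on that space is null. For almost every $M$, therefore, the continuous function $|\gamma_M(y)\wedge\gamma_M[y,y']|$ is positive on $[0,1]^2$. The second claim follows because
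\[
|\gamma_M(y)\wedge\gamma_M(y')|=|y-y'|\,\big|\gamma_M(y)\wedge\gamma_M[y,y']\big|.
\]
If $K\ge4$, the same count with $y$ fixed shows that, for almost every $M$, $\Psi(M,y,\cdot,\cdot)$ has no zero. The set of pairs $(M,y)$ for which it has a zero with $y'\in[0,1]$ is closed. By Fubini's theorem, for almost every $M$, almost every $y$ has $\gamma_M(y)$ independent of $\gamma_M(y')$ for all $y'\ne y$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:iff}}]
\underline{\textit{(i) Sufficiency.}} This follows from Lemma~\ref{lem:exact} and $\int e=0$.

\medskip\noindent
\underline{\textit{(ii) Necessity.}} Let $\mu$ be the probability measure with density proportional to $|\gamma|$. The operator
\[
\Pi\varphi=\varsigma(\gamma)\,\E_\mu\big[\varsigma(\gamma)\varphi\mid\ell(\gamma)\big]
\]
is an orthogonal projection on $L^2(\mu)$ that preserves boundedness. The bounded elements of its range are the functions $q(\gamma)$ with $q\in\mathcal Q$. Let
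\[
\rho=(y-\Pi y)-\beta(1-\Pi1),
\]
where $\beta$ is chosen to make $\rho$ orthogonal to $1-\Pi1$. Then $\rho$ is bounded and is orthogonal to the range of $\Pi$ and to constants. It is nonzero because \eqref{eq:decode} fails, so $\int y\rho\,d\mu=\int\rho^2\,d\mu>0$.

Let $\bar h$ be the average of the comparison groups' densities $h_g$. Set $f_g=h_g$ for $g\ne1$ and $f_1=\bar h+\eta\rho|\gamma|$. Since $|\gamma|\le C\bar h$, this is a positive density for small $\eta>0$. Let $X$, $Y(0)$, and $Y(1)$ be independent within each group, with $Y(1)$ uniform. In the first process set $h_1=f_1$, and in the second set $h_1=\bar h$. The observed data are the same, DiD and CiC pass the test, and the $\ATT$s differ by $\eta\int y\rho|\gamma|>0$.

It remains to check bracketing. Independence gives $D_{\LOU}=0$. In the first process $D_H=D_F$. In the second, $\bar h-h_0$ is a linear combination of the coordinates of $\gamma$. So for every $a$ there is a $b$ with $D_H(a)=\int|b\cdot\gamma|$ and
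\[
D_F(a)=\int\Big|b\cdot\gamma+a_1\eta\rho|\gamma|\Big|\ge\int\sign(b\cdot\gamma)\Big(b\cdot\gamma+a_1\eta\rho|\gamma|\Big)=D_H(a),
\]
where the last equality holds because $z\mapsto\sign(b\cdot z)$ belongs to $\mathcal Q$.

\medskip\noindent
\underline{\textit{(iii) Too few groups.}} If $K=2$, every $q\in\mathcal Q$ takes at most three values, so \eqref{eq:decode} fails. If $K=3$, write $\gamma=|\gamma|(\cos\vartheta,\sin\vartheta)$ with $\vartheta\in C^1[0,1]$. The range of $\vartheta$ is longer than a half turn. Otherwise $b\cdot\gamma\ge0$ for some $b\ne0$, and $\int\gamma=0$ would force $b\cdot\gamma=0$ everywhere. The continuous nonzero function $\gamma$ would then have a constant direction, contradicting $\int\gamma=0$.

Suppose that \eqref{eq:decode} holds outside a null set $Z$, and let $Q(\theta)=q(\cos\theta,\sin\theta)$. The set $\vartheta(Z)$ is null. Every $\theta$ in $\Theta=\vartheta([0,1])\setminus\vartheta(Z)$ has exactly one preimage, namely $c+Q(\theta)$. A continuous function that takes almost every value at most once is monotone, so $Q$ is strictly monotone on $\Theta$. Choose $\theta<\theta'$ in $\Theta$ such that both remain in $\Theta$ after adding a half turn. Adding a half turn changes the sign of $Q$, so it reverses the order of $Q(\theta)$ and $Q(\theta')$. This contradicts strict monotonicity.
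\end{proof}

\subsection{Multiply Robust Identification Proofs}

Under Assumption~\ref{ass:smooth}, choosing $y'$ with $|y-y'|\ge1/2$ shows that $|\gamma(y)|\ge c_0:=1/(2B^2)$.

\begin{lemma}\label{lem:decode}
Under Assumption~\ref{ass:smooth}, for every $\varphi$ with $\|\varphi\|_{C^r}\le1$ there is a $q\in\mathcal Q$, $C^r$ away from the origin, with $q(\gamma)=\varphi$ and $\|\Phi_q\|_*\le C$.
\end{lemma}

\begin{proof}
Let $\nu=\gamma/|\gamma|$. Then $\|\nu\|_{C^r}\le C$ and
\[
|\nu(y)\pm\nu(y')|\ge|\nu(y)\wedge\nu(y')|\ge|y-y'|/B^3.
\]
It follows that $|\dot\nu|\ge B^{-3}$. It also follows that $|\nu(y)+\nu(y')|\ge1/C$ for all $y,y'$, using the Lipschitz continuity of $\nu$ when $y$ and $y'$ are near each other.

Take a small $\eta>0$ depending only on $B$ and $K$. Choose a smooth partition of unity $(\psi_j)$ on $[0,1]$, with at most $C$ terms and $\|\psi_j\|_{C^r}\le C$, where $\psi_j$ is supported in an interval $A_j$ of length at most $\eta$. Let $A_j^*$ be the set of points of $[0,1]$ within $\eta$ of $A_j$. If $\eta$ is small enough, there are unit vectors $b_j$ with $b_j\cdot\dot\nu\ge B^{-3}/2$ on $A_j^*$. By the inverse function theorem, $\psi_j\varphi=\zeta_j(b_j\cdot\nu)$ on $A_j^*$ for a function $\zeta_j$ with $C^r$ norm at most $C$. Extend $\zeta_j$ to $\R$ by its Taylor polynomials at the endpoints.

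The set $\nu(A_j)$ is at distance at least $1/C$ from $\nu([0,1]\setminus A_j^*)$ and from $-\nu([0,1])$. So there is a smooth $\beta_j$ on $\R^{K-1}$, with $C^r$ norm at most $C$, that equals one on the first set and zero on the other two. The function $Q(z)=\sum_j\beta_j(z)\zeta_j(b_j\cdot z)$ satisfies $Q(\nu)=\varphi$ and $Q(-\nu)=0$. Take
\[
q(z)=Q(z/|z|)-Q(-z/|z|),\qquad q(0)=0.
\]
Its $C^r$ norm on $\{1/5\le|z|\le2\}$ is at most $C$. This bounds $\|\Phi_q\|_*$, because $|z|\ge|(t,z)|/\sqrt5$ on the support of $\Phi_q$.
\end{proof}

\begin{lemma}\label{lem:replace}
Suppose that Assumption~\ref{ass:smooth} holds and $\|\pi\|_{C^1}\le B$. For every admissible $\Phi$ and every $t:[0,1]\to\R$ with $\|t\|_{C^1}\le1$,
\[
\Big|\int\Phi(t,\pi)-\int\Phi(t,\gamma)\Big|\le C\|\Phi\|_*\,\delta_P.
\]
\end{lemma}

\begin{proof}
For $w\ne0$ and any $w'$,
\[
|\Phi(w')-\Phi(w)-\nabla\Phi(w)\cdot(w'-w)|\le C\|\Phi\|_*\,|w'-w|^2/|w|.
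\]
This follows from Taylor's theorem and homogeneity if $|w'-w|\le|w|/2$, and from the Lipschitz continuity of $\Phi$ otherwise. We apply it with $w=(t,\gamma)$ and $w'=(t,\pi)$, so that $|w|\ge c_0$.

Let $\Delta(y)=\int_0^y(\pi-\gamma)=(P_g(y)-H_g(y))_{g\ge2}$. Then $|\Delta|\le C\delta_P$ and $\Delta(0)=\Delta(1)=0$. Integration by parts bounds the linear term and the remainder:
\begin{align*}
\Big|\int\nabla_z\Phi(t,\gamma)\cdot(\pi-\gamma)\Big|&=\Big|\int\frac{d}{dy}\big[\nabla_z\Phi(t,\gamma)\big]\cdot\Delta\Big|\le C\|\Phi\|_*\,\delta_P,\\
\int|\pi-\gamma|^2&=-\int(\dot\pi-\dot\gamma)\cdot\Delta\le C\delta_P.\qedhere
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:product} and Proposition~\ref{prop:slack}}]
Parts (i) and (ii) of the theorem are the case $\kappa=0$ of the proposition. Define
\[
N=\sup\Big\{\Big|\int\varphi e\Big|:\|\varphi\|_{C^r}\le1\Big\}.
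\]
Then $N$ is finite and $|\tau_P-\ATT|\le N$. Let $\omega$ be the norm, or sum of norms, in the bound to be proved. If it is zero, use any positive $\omega$ and let $\omega\downarrow0$ at the end. For $\varepsilon\in(0,c_0/2]$, put $s=\varepsilon/\omega$ and
\[
V=(s\pi_1,\pi),\qquad U=(s\pi_1,\gamma),\qquad W=(s\gamma_1,\gamma).
\]
Constants below do not depend on $\varepsilon$ until it is fixed. For a unit vector $u$, we have $\int|u\cdot V|=D_P(a)$ and $\int|u\cdot W|=D_H(a)$, where $a=(su_1,u_2,\ldots,u_K)$ has $|a|\le1+s$. Lemma~\ref{lem:rigid} therefore applies with slack $\kappa'=(1+s)\kappa$.

Fix $\varphi$ with $\|\varphi\|_{C^r}\le1$, and take $q$ from Lemma~\ref{lem:decode}. Since $s|\pi_1|\le|\gamma|/2$, we have $\Phi_q(U)=s\pi_1\varphi$. Lemmas~\ref{lem:rigid} and \ref{lem:replace} give
\begin{equation}\label{eq:key}
\Big|\int s\pi_1\varphi-\int\Phi_q(W)\Big|\le C(\Lambda_++\kappa'+\delta_P),
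\end{equation}
where $\Lambda=\int|V|-\int|W|$ in part (i) and $\Lambda=\int|W|-\int|V|$ in parts (ii) and (iii). We will bound $\Lambda_+$ by a small multiple of $sN$, up to the other error terms.

\medskip\noindent
\underline{\textit{(i) Overstating strategies.}} Let $R=|W|-W\cdot U/|U|$, which is nonnegative. Then
\[
|U|-|W|+R=\frac{(U-W)\cdot U}{|U|}=se\cdot\frac{s\pi_1}{|U|}.
\]
The function $s\pi_1/|U|$ has $C^r$ norm at most $C\varepsilon$, so the integral of the right side is at most $C\varepsilon sN$. Lemma~\ref{lem:replace}, applied to the Euclidean norm, gives $\int|V|\le\int|U|+C\delta_P$. Hence $\Lambda+\int R\le C(\varepsilon sN+\delta_P)$. Because $\Lambda\ge-C\kappa'$,
\begin{equation}\label{eq:absorb}
\Lambda_++\int R\le C(\varepsilon sN+\kappa'+\delta_P).
\end{equation}

Next, $\Phi_q(W)=s\gamma_1\varphi$ wherever $s|\gamma_1|\le|\gamma|$. Elsewhere, the angle between $W$ and $U$ is at least $\arctan1-\arctan\frac12=\arctan\frac13$, so $R\ge|W|/20\ge s|\gamma_1|/20$. Thus $|\Phi_q(W)-s\gamma_1\varphi|\le20R$ everywhere. Combining this with \eqref{eq:key} and \eqref{eq:absorb}, and taking the supremum over $\varphi$, gives
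\begin{equation}\label{eq:final}
sN\le C(\varepsilon sN+\kappa'+\delta_P).
\end{equation}
Fix $\varepsilon$ so that $C\varepsilon\le1/2$. Then $N\le2C(\kappa'+\delta_P)/s$, which is at most a constant times $\omega\delta_P+(1+\omega)\kappa$.

\medskip\noindent
\underline{\textit{(ii) Understating strategies, smooth counterfactual.}} Now $s|\gamma_1|\le|\gamma|/2$, so $\Phi_q(W)=s\gamma_1\varphi$ everywhere. By the Cauchy--Schwarz inequality,
\[
|W|-|U|\le\frac{(W-U)\cdot W}{|W|}=-se\cdot\frac{s\gamma_1}{|W|},
\]
and $s\gamma_1/|W|$ has $C^r$ norm at most $C\varepsilon$. With Lemma~\ref{lem:replace}, this gives $\Lambda_+\le C(\varepsilon sN+\delta_P)$. So \eqref{eq:key} again yields \eqref{eq:final}, and we conclude as before.

\medskip\noindent
\underline{\textit{(iii) Understating strategies, bounded counterfactual.}} Here $\kappa=0$, and again $\Phi_q(W)=s\gamma_1\varphi$. Since $|W|-|U|\le|W|-|\gamma|\le\varepsilon^2/(2c_0)$, we have $\Lambda_+\le C(\varepsilon^2+\delta_P)$. Then \eqref{eq:key} gives $N\le C\omega(\varepsilon+\delta_P/\varepsilon)$. Because $\delta_P\le2B$, we may take $\varepsilon=(c_0/2)\sqrt{\delta_P/(2B)}$, or let $\varepsilon\downarrow0$ if $\delta_P=0$.
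\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
Let $X$, $Y(0)$, and $Y(1)$ be independent within each group, with $Y(1)$ uniform, so that $D_{\LOU}=0$. Set $h_g=(1-\eta)f_g+\eta$ for $g\ne1$, and
\[
h_1(y)=(1-\eta)f_1(y)+\eta\pm\frac{\eta d}{2}(2y-1).
\]
Both choices are positive densities because $d\le2$. Since $|a_1|d\le D_F(a)$,
\[
D_H(a)\le(1-\eta)D_F(a)+\eta|a_1|d/4\le D_F(a),
\]
so bracketing holds. For $g\ge2$, $P_g^{\DiD}-H_g=\eta(F_g-F_0)$, which gives $\delta_{\DiD}\le\eta$. The two counterfactual means differ by $\eta d\int y(2y-1)\,dy=\eta d/6$.
\end{proof}

\subsection{Estimation and Inference Proofs}

All stochastic orders in this subsection are uniform over the processes in Theorem~\ref{thm:est}.

\begin{lemma}\label{lem:rates}
For each of the three strategies and each $g\ge1$, $\sup_y|\widehat P_g(y)-P_g(y)|=O_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
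The expected number of units in each group-by-bin cell lies between $\sqrt n/C$ and $C\sqrt n$. By Chernoff's inequality and a union bound, with probability approaching one every cell count is within a factor of two of its expectation. In particular, the group sizes satisfy $n_g\ge n/C$. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality implies that an empirical cdf based on $m$ draws has expected uniform error at most $Cm^{-1/2}$. This proves the claim for DiD.

For CiC, let $x=F_0^{-1}(H_0(y))$ and $\widehat x=\widehat F_0^{-1}(\widehat H_0(y))$. Almost surely $|\widehat F_0(\widehat x)-\widehat H_0(y)|\le1/n_0$, so $\sup_y|F_0(\widehat x)-F_0(x)|=O_p(n^{-1/2})$. The claim follows from $f_g/f_0\le B^2$ and the DKW inequality for $\widehat F_g$.

For LOU, let $H_0(\cdot\mid I_j)$ be the cdf of $Y$ given $X\in I_j$ and $G=0$, and define
\[
\bar P_g=\sum_jF_g(I_j)H_0(\cdot\mid I_j),\qquad \widetilde P_g=\sum_j\widehat F_g(I_j)H_0(\cdot\mid I_j).
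\]
First, $P_g(y)=\E[w(X)\mathbf 1\{Y\le y\}\mid G=0]$, where $w=f_g/f_0$ has Lipschitz constant at most $C$. The cdf $\bar P_g$ replaces $w$ by its $F_0$-average within each bin, so $\sup|\bar P_g-P_g|\le C/J$.

Second, give each unit in group $g$ an artificial outcome drawn from $H_0(\cdot\mid I_j)$, where $I_j$ is its bin. Given the group labels, these outcomes are i.i.d.\ with cdf $\bar P_g$, and $\widetilde P_g$ is the conditional expectation of their empirical cdf given the data. Jensen's inequality and the DKW inequality give $\sup|\widetilde P_g-\bar P_g|=O_p(n^{-1/2})$.

Third, condition on all group and bin labels. On the event described at the start of the proof,
\[
\widehat P_g(y)-\widetilde P_g(y)=\sum_{i:G_i=0}c_i\Big(\mathbf 1\{Y_i\le y\}-H_0(y\mid I_{j(i)})\Big),
\]
where $j(i)$ is the bin of unit $i$, the weights satisfy $0\le c_i\le C/n$, and the terms are independent and centered. Symmetrize, sort the $Y_i$, and apply Doob's $L^2$ inequality to the partial sums. The conditional expectation of the supremum over $y$ is then at most $4(\sum_ic_i^2)^{1/2}\le Cn^{-1/2}$.
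\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:est}}]
Under Assumption~\ref{ass:reg}, the predicted densities of all three strategies have $C^r$ norms at most $C$. For CiC, this follows from
\[
p_g^{\CiC}=h_0\cdot\big((f_g/f_0)\circ F_0^{-1}\circ H_0\big).
\]
Proposition~\ref{prop:bracket} and Theorem~\ref{thm:product}, applied with a larger value of $B$, give $|\tau_P-\ATT|\le C\delta_P$ for each strategy. By Lemma~\ref{lem:rates}, the DKW inequality, and the boundedness of $Y$,
\[
Z_n:=\max_P\big(|\widehat\tau_P-\tau_P|+|\widehat\delta_P-\delta_P|\big)=O_p(n^{-1/2}).
\]
For the selected strategy $P$,
\[
|\widehat\ATT-\ATT|\le Z_n+C\delta_P\le C(Z_n+\widehat\delta_*),\qquad\text{and}\qquad\widehat\delta_*\le\delta_*+Z_n.
\]
These inequalities give the rate of the estimator and the length of the interval. For coverage, choose $z_\alpha\ge1$ such that the limit superior of the largest value of $\Pr(Z_n>z_\alpha n^{-1/2})$ over the class is at most $\alpha$, and take $c_\alpha=Cz_\alpha$.
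\end{proof}

\end{document}
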